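# Rate-Limited Feedback Improves on Every Positive Rate Pair in Marton's Region for Almost All Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wigger gave a condition under which feedback of any positive rate improves on a Marton code for the two-receiver discrete memoryless broadcast channel (DMBC). It requires a cloud center that is strictly more informative to one receiver than to the other. We give a scheme that needs no such asymmetry.

Call a DMBC *pairwise nondegraded* if each receiver can statistically distinguish every two inputs and no restriction to two inputs is physically degraded. Almost all DMBCs have this property. On these channels, two feedback links of arbitrarily small positive rates improve on every pair of positive rates in Marton's region and in each of its finite-letter extensions. For binary inputs and positive single-user capacities, the property is also necessary. On the same channels, feedback improves on every positive rate pair achieved by codes whose outputs at some receiver are not asymptotically i.i.d. in normalized entropy. Boundary points of the nofeedback capacity region that are of neither kind, if any exist, remain open.

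Finally, suppose that the two receivers have the same marginal channel, and that their posteriors of some capacity-achieving input can differ. Then feedback of small total rate $r$ increases the sum capacity by exactly the order $\sqrt r$.

**Index Terms:** Broadcast channel, Marton's region, rate-limited feedback.

## I. Introduction

Feedback does not change the capacity region of a physically degraded DMBC [2], but it can enlarge that of other broadcast channels (BCs) [3], [4]. General achievable regions are known [5]–[7]. It is difficult to tell from them which rate pairs can be improved on a given channel.

Wu and Wigger [1] answered this question for a large family of Marton codes [10]. Suppose that Receiver 2 can decode the cloud center at a strictly higher rate than Receiver 1. The difference can then carry a description of Receiver 1's outputs to Receiver 2 at no cost. Further results concern semideterministic BCs [8] and Gaussian BCs with noisy feedback [9].

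The condition of [1] excludes codes without a cloud center, and codes whose cloud center is equally informative to both receivers. It never holds for statistically identical receivers, or for feedback from the stronger receiver of a less-noisy BC.

In this paper, the feedback itself creates the spare rate. The transmitter correlates two consecutive blocks in a way that costs neither receiver any rate, and it signals to Receiver 2 through the signs of the correlations. The results are as follows.

- The conclusion of [1, Theorem 5] holds with no condition on the cloud center, provided that Receiver 2 overhears Receiver 1's satellite in the sense of Definition 1 (Theorem 1).
- On a pairwise nondegraded DMBC with two positive feedback rates, every positive rate pair in every finite-letter Marton region is interior to the feedback capacity region (Theorem 2). If superposition coding is optimal without feedback, the stronger receiver's link suffices (Corollary 2).
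- The conclusion of [1, Theorem 5] also holds for arbitrary codes whose outputs at Receiver 2 have nonvanishing redundancy (Theorem 3). This matters because Marton's region can be smaller than the nofeedback capacity region [11].
- For identical marginal channels whose posteriors of a capacity-achieving input can differ, the sum-capacity gain has the order of the square root of the feedback rate (Theorem 4).

Sections II–IV contain the model, earlier results and definitions, and Section V illustrates the main idea. The results are in Section VI, examples in Section VII, and coding schemes in Section VIII. Section IX discusses related work and the case that remains open.

### A. Notation

Rates are in nats, and rounding to integers is ignored. A pair $\mathbf R=(R_1,R_2)$ is *positive* if both entries are. We write $t^+=\max\{t,0\}$. Typical sets and the conditional typicality, covering and packing lemmas are as in [12].

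## II. Channel Model

The DMBC has finite alphabets $\mathcal X,\mathcal Y_1,\mathcal Y_2$ and law $W(y_1,y_2|x)$, with marginals $W_1$ and $W_2$. **We assume throughout that their capacities $C_1$ and $C_2$ are positive.** Otherwise the problem has a single user.

The transmitter sends independent uniform messages $M_1,M_2$ of rates $R_1,R_2$ in $N$ channel uses. After each use, Receiver $i$ returns a noiseless feedback symbol computed from its outputs so far. The product of the sizes of its $N$ feedback alphabets is at most $e^{NR_{\mathrm{Fb},i}}$. Each input is a function of the messages and of the earlier feedback symbols.

The closure of the set of rate pairs achievable with vanishing average error probability is $\mathcal C_{\mathrm{Fb}}$. When both feedback rates are zero, it is denoted $\mathcal C_{\mathrm{NoFB}}$.

## III. Previous Results

### A. Without feedback

*1) Marton's region.* For finite auxiliaries $U_0,U_1,U_2$ and $X=f(U_0,U_1,U_2)$, put $I_i=I(U_0,U_i;Y_i)$ and

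$$J=\min_i I(U_0;Y_i)+I(U_1;Y_1|U_0)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0).$$

Every nonnegative pair with

$$R_1\le I_1,\qquad R_2\le I_2,\qquad R_1+R_2\le J \tag{1}$$

is in $\mathcal C_{\mathrm{NoFB}}$ [10]. Note that

$$I_1+I_2-J=\max_i I(U_0;Y_i)+I(U_1;U_2|U_0)\ge0. \tag{2}$$

Let $\mathcal R^{(k)}_{\mathrm{Marton}}$ be the set of nonnegative $\mathbf R$ such that $k\mathbf R$ satisfies (1) for some auxiliaries on $k$ parallel uses of the channel. By the cardinality bounds of [13], this set is closed.

*2) Superposition coding.* This is the choice $U_1=\mathrm{const.}$, $U_2=X$. It achieves $\mathcal C_{\mathrm{NoFB}}$ when Receiver 2 is more capable [14] or essentially less noisy [15] than Receiver 1.

*3) Nair–El Gamal outer bound* [16]. Every $\mathbf R\in\mathcal C_{\mathrm{NoFB}}$ satisfies, for some $P_{UX}$,

$$R_1\le I(U;Y_1),\qquad R_1+R_2\le I(U;Y_1)+I(X;Y_2|U). \tag{3}$$

The same holds with the indices exchanged.

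### B. With feedback

*1) Enhanced channels.* Revealing $Y_1$ to Receiver 2 gives a physically degraded BC. Its capacity region $\mathcal C^{(1)}_{\mathrm{Enh}}$ consists of the nonnegative pairs with

$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2|U)$$

for some $P_{UX}$. Define $\mathcal C^{(2)}_{\mathrm{Enh}}$ symmetrically. Both regions are convex and contain $\mathcal C_{\mathrm{Fb}}$ [2], [4].

*2) The Wu–Wigger theorem* [1, Theorem 5]. Let $\mathbf R$ satisfy (1) with $R_2<I_2$, and suppose that

$$\Gamma:=I(U_0;Y_2)-I(U_0;Y_1)>0.$$

If $R_{\mathrm{Fb},1}>0$ and $\mathbf E\in\mathcal C^{(1)}_{\mathrm{Enh}}$, then for all sufficiently small $\gamma>0$,

$$(1-\gamma)\mathbf R+\gamma\mathbf E\in\mathcal C_{\mathrm{Fb}}. \tag{4}$$

## IV. Definitions

All definitions and results also apply with the indices 1 and 2 exchanged.

**Definition 1.** The satellite $U_1$ is *overheard* if

$$I(U_1;U_2,Y_2|U_0)>0\quad\text{and}\quad I(U_1;U_2,Y_2|U_0,Y_1)>0. \tag{5}$$

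**Definition 2.** A pair $\mathbf R$ *extends towards* $\mathcal C^{(1)}_{\mathrm{Enh}}$ if there is a $c>0$ such that (4) holds for all feedback rates, all $\mathbf E\in\mathcal C^{(1)}_{\mathrm{Enh}}$, and all $0\le\gamma\le c\min\{R_{\mathrm{Fb},1},1\}$.

**Definition 3.** A DMBC is *pairwise nondegraded* if

$$I(X;Y_1),\quad I(X;Y_2),\quad I(X;Y_1|Y_2),\quad I(X;Y_2|Y_1) \tag{6}$$

are all positive whenever $X$ is uniform on two distinct inputs.

If a quantity in (6) vanishes for some input pmf, it vanishes for every pmf on a subset of its support. On a pairwise nondegraded DMBC, all four are therefore positive for every nonconstant $X$.

A channel $W=W_1W_2$ with positive entries is pairwise nondegraded if each marginal has distinct rows. Moreover, the vanishing of a quantity in (6) on a given pair of inputs is a system of polynomial equations in $W$. Hence, for alphabets of size at least two, the pairwise nondegraded channels form an open set of full Lebesgue measure.

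## V. Motivation: The Binary Symmetric BC

This section is informal. Let the inputs and outputs be $\pm1$, with independent noises of crossover probabilities $0<p_1\le p_2<1/2$. Then $\Gamma\le0$ for every cloud center. Suppose that Receiver 1 is served at its full capacity.

Let $S$ be a uniform sign known to the transmitter and to Receiver 1. Send a uniform $X$, and learn $Y_1$ from the feedback. Then send an input $X'$ of conditional mean $Sa$, where

$$a=X\ \text{ if }Y_1\ne X,\qquad a=\frac{p_1}{1-p_1}X\ \text{ if }Y_1=X.$$

Since $\mathbb E[a|Y_1]=0$, Receiver 1's two outputs are independent and uniform given $S$. They still carry $2C_1$ nats about the two inputs. At Receiver 2, however,

$$\mathbb E[Y_2Y_2'|S]=2p_1(1-2p_2)^2S.$$

There is thus a channel of positive capacity to Receiver 2 for data that Receiver 1 already knows. It can take the role that $\Gamma$ has in [1].

## VI. Usefulness of Feedback

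### A. Marton codes

**Theorem 1.** *Let a nonnegative pair $\mathbf R$ satisfy (1) for auxiliaries such that $U_1$ is overheard. Assume that $R_2<I_2$ or $I(U_1;U_2|U_0)=0$. Then $\mathbf R$ extends towards $\mathcal C^{(1)}_{\mathrm{Enh}}$.*

*Proof:* See Section VIII-B. ∎

Thus the hypothesis "$\Gamma>0$" of the Wu–Wigger theorem can be weakened to "$\Gamma>0$ or $U_1$ is overheard". The next two lemmas are proved in Appendix B.

**Lemma 1.** *On a pairwise nondegraded DMBC, if $U_1$ is not overheard, then $I(U_1;U_2,X|U_0)=0$. In particular, $I(U_1;U_2|U_0)=I(U_1;Y_1|U_0)=0$.*

**Lemma 2.** *On a pairwise nondegraded DMBC, every positive $\mathbf R\in\mathcal C_{\mathrm{NoFB}}$ is strictly smaller in both coordinates than some point of $\mathcal C^{(1)}_{\mathrm{Enh}}$.*

By Lemma 2, if such a pair extends towards $\mathcal C^{(i)}_{\mathrm{Enh}}$, then it is interior to $\mathcal C_{\mathrm{Fb}}$ whenever $R_{\mathrm{Fb},i}>0$. This leads to our main result.

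**Theorem 2.** *Let the DMBC be pairwise nondegraded, and let $R_{\mathrm{Fb},1},R_{\mathrm{Fb},2}>0$. For every $k\ge1$, every positive pair in $\mathcal R^{(k)}_{\mathrm{Marton}}$ lies in the interior of $\mathcal C_{\mathrm{Fb}}$. For each such pair one feedback link suffices, though which one may depend on the pair.*

*Proof:* Let $k=1$, and let the positive pair $\mathbf R$ satisfy (1). It suffices to show that Theorem 1 applies, possibly with exchanged indices.

*Case 1: $I(U_1;U_2|U_0)>0$.* Both satellites are overheard, by Lemma 1. By (2), $R_1+R_2<I_1+I_2$. Hence $R_2<I_2$ or $R_1<I_1$, and Theorem 1 applies.

*Case 2: $I(U_1;U_2|U_0)=0$ and some satellite is overheard.* Theorem 1 applies directly.

*Case 3: neither satellite is overheard.* Lemma 1 gives $J=\min_iI(U_0;Y_i)$, so

$$R_1+R_2\le\min_i I(X;Y_i). \tag{7}$$

Keep $P_X$ and choose new auxiliaries. Let $U_0\in\{1,2\}$ be independent of $X$, with $\Pr[U_0=i]=R_i/(R_1+R_2)$. Let $U_i=X$ when $U_0=i$, and let $U_i$ be constant otherwise. Then

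$$I_i=I(U_i;Y_i|U_0)\ge R_i>0,\qquad I(U_1;U_2|U_0)=0,\qquad J=I_1+I_2.$$

So (1) holds, and both new satellites are overheard by Lemma 1. Theorem 1 applies with either link.

For $k>1$, it suffices to show that the $k$-fold product channel is pairwise nondegraded. Two distinct input strings differ in some coordinate, so they have distinct output laws at each receiver.

Positivity of $I(X;Y_2|Y_1)$ on a pair $x\ne x'$ means that there is a $y_1$ with

$$W_1(y_1|x)W_1(y_1|x')>0,\qquad W(\cdot|x,y_1)\ne W(\cdot|x',y_1). \tag{8}$$

Choose such a $y_1$ in each coordinate where the strings differ, and any possible output elsewhere. This gives (8) for the two strings. The argument for $I(X;Y_1|Y_2)$ is symmetric. ∎

**Corollary 1.** *Let the input be binary, and let both feedback rates be positive. If the DMBC is physically degraded, then $\mathcal C_{\mathrm{Fb}}=\mathcal R^{(1)}_{\mathrm{Marton}}$. Otherwise, every positive pair in every $\mathcal R^{(k)}_{\mathrm{Marton}}$ is interior to $\mathcal C_{\mathrm{Fb}}$.*

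*Proof:* The first statement is [2]. In the second case the channel is pairwise nondegraded, because $C_1,C_2>0$. ∎

**Corollary 2.** *Let the DMBC be pairwise nondegraded. Suppose that superposition coding with $U_1=\mathrm{const.}$ and $U_2=X$ achieves $\mathcal C_{\mathrm{NoFB}}$. If $R_{\mathrm{Fb},2}>0$, then every positive pair in $\mathcal C_{\mathrm{NoFB}}$ is interior to $\mathcal C_{\mathrm{Fb}}$, even when $R_{\mathrm{Fb},1}=0$.*

*Proof:* If $H(X|U_0)>0$, then $U_2$ is overheard by Lemma 1, and Case 2 above applies with Receiver 2's link. Otherwise (7) holds, and the construction of Case 3 applies. ∎

### B. Arbitrary codes

For a code of length $N$ without feedback, let $\bar X$ and $\bar Y_i$ be the input and output at a uniformly chosen time. Define the *output redundancy*

$$D_i=H(\bar Y_i)-\tfrac1NH(Y_i^N)\ge0.$$

It is zero exactly when the outputs at Receiver $i$ are i.i.d.

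**Theorem 3.** *Let a sequence of codes without feedback have rates tending to $\mathbf R$ and error probability tending to zero. If $\limsup D_2>0$, then $\mathbf R$ extends towards $\mathcal C^{(1)}_{\mathrm{Enh}}$.*

*Proof:* See Section VIII-C. ∎

**Corollary 3.** *Let the DMBC be pairwise nondegraded, with both feedback rates positive. Suppose that a positive pair $\mathbf R\in\mathcal C_{\mathrm{NoFB}}$ is not interior to $\mathcal C_{\mathrm{Fb}}$. Then:*

1. *$\mathbf R$ lies in no region $\mathcal R^{(k)}_{\mathrm{Marton}}$.*
2. *Every sequence of nofeedback codes achieving $\mathbf R$ has $D_1,D_2\to0$.*
3. *Some $P_X$ satisfies $R_i\le I(X;Y_i)\le R_1+R_2$ for both $i$.*

*Proof:* Statements 1 and 2 follow from Theorems 2 and 3 and Lemma 2. For statement 3, note that

$$I(\bar X;\bar Y_i)-D_i=\tfrac1NI(X^N;Y_i^N).$$

The right side is at least $R_i-o(1)$ by Fano's inequality. It is at most $H(X^N)/N\le R_1+R_2+o(1)$. Take a limit point of $P_{\bar X}$. ∎

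### C. Statistically identical receivers

Theorems 1 and 3 give gains proportional to the feedback rate. For identical marginals, where $\Gamma$ always vanishes, the gain can be much larger.

**Theorem 4.** *Let $W_1=W_2$, with output alphabet $\mathcal Y$ and capacity $C$. Suppose that, under some capacity-achieving input, the posteriors $P_{X|Y_1}(\cdot|Y_1)$ and $P_{X|Y_2}(\cdot|Y_2)$ differ with positive probability. Then there is a $c>0$ such that, for all sufficiently small $r=R_{\mathrm{Fb},1}+R_{\mathrm{Fb},2}>0$,*

$$C+c\sqrt r\ \le\ \max_{\mathbf R\in\mathcal C_{\mathrm{Fb}}}(R_1+R_2)\ \le\ C+(2|\mathcal Y|+3)\sqrt r .$$

*Proof:* See Section VIII-D and Appendix D. ∎

## VII. Examples

In these examples, the two outputs are conditionally independent given the input.

**Example 1.** The binary symmetric BC with $p_1,p_2\in(0,1/2)$ is pairwise nondegraded. For $p_1\ne p_2$, the weaker receiver's feedback improves every positive boundary point of $\mathcal C_{\mathrm{NoFB}}$ [1]. By Corollary 2, the stronger receiver's feedback does so too. For $p_1=p_2$, either link suffices, and Theorem 4 shows that the sum capacity grows by $\Theta(\sqrt r)$.

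**Example 2.** Let $W_1$ be binary symmetric with crossover probability $p\in(0,1/2)$, and let $W_2$ erase with probability $e\in(0,1)$. Superposition coding, in one order or the other, is optimal without feedback [15].

The analysis in [1, Example 2] excludes $C_1=C_2$. For $C_2>C_1$, it leaves out the boundary segment on which $R_1+R_2=C_2$. Corollary 2 covers every positive boundary point, for all $p$ and $e$.

**Example 3.** In the binary skew-symmetric BC, input 0 gives $Y_1=0$ and a uniform $Y_2$. Input 1 gives a uniform $Y_1$ and $Y_2=1$. This channel is not physically degraded. By Corollary 1, feedback improves on every positive pair in each of its finite-letter Marton regions.

## VIII. Coding Schemes

### A. Assisted codes

We first allow extra resources and then remove them. An *assisted code* has the following features.

- It carries messages of rates $g_1$ and $g_2$, and all terminals share randomness.
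- It carries a *side message* $L$ of rate $\delta$. The transmitter and Receiver 1 know $L$, and Receiver 2 must decode it.
- Only Receiver 1 sends feedback, at rate at most $\rho$.
- After the last channel use, the transmitter gives Receiver $i$ a noiseless *hint* of rate $h_i$.

Its *net rates* are $g_i-h_i$, which may be negative. Adding shared uniform offsets to the three messages makes the error probability the same for all their values.

Let $\mathcal A$ be the closure of the set of $(\mathbf R,\delta,\rho)$ for which there are assisted codes with vanishing error probability and fixed rates satisfying $g_i-h_i\ge R_i$. Concatenation shows that $\mathcal A$ is convex. It contains $(\mathbf R,0,0)$ for every $\mathbf R\in\mathcal C_{\mathrm{NoFB}}$.

**Lemma 3.** *If $\mathbf R\in\mathcal C_{\mathrm{NoFB}}$ and $(\mathbf R,\delta,\rho)\in\mathcal A$ for some $\delta>0$ and $\rho\ge0$, then $\mathbf R$ extends towards $\mathcal C^{(1)}_{\mathrm{Enh}}$.*

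*Proof: Step 1 (removing the hints).* Let $\mathbf R'$ be nonnegative, with $(\mathbf R',0,\rho')\in\mathcal A$ and $\rho'<R_{\mathrm{Fb},1}$. We claim that $\mathbf R'\in\mathcal C_{\mathrm{Fb}}$. Since $\mathcal C_{\mathrm{Fb}}$ is closed, we may mix with $((C_1/2,C_2/2),0,0)$ and assume that the net rates are positive.

Use $m$ assisted codes of length $n$ in succession, with independent shared randomness. In each of them, Receiver $i$'s message consists of its hint for the preceding code and fresh data of rate $g_i-h_i$. Send the last two hints by single-user codes. This takes $O(n)$ channel uses, independently of $m$.

The receivers decode backwards. For fixed $m$, the error probability vanishes by the union bound. Fix a good value of the shared randomness, and let $m\to\infty$. This proves the claim.

*Step 2 (using the side message).* Let $\gamma>0$ and $\ell=\ln|\mathcal Y_1|$, and put

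$$\theta=\frac{2\gamma\ell}{(1-\gamma)\delta}.$$

If $\theta\le1$, then $(\mathbf R,\theta\delta,\theta\rho)\in\mathcal A$ by convexity.

During a fraction $\gamma$ of the time, use a code for the enhanced BC with rates near $\mathbf E$, and let Receiver 1 feed back its outputs. During the remaining time, use an assisted code with parameters near $(\mathbf R,\theta\delta,\theta\rho)$, taking those outputs as the side message. They fit because $(1-\gamma)\theta\delta=2\gamma\ell$. Receiver 2 thus learns them and can decode the enhanced code.

It follows that

$$\big((1-\gamma)\mathbf R+\gamma\mathbf E,\ 0,\ \gamma\ell(1+2\rho/\delta)\big)\in\mathcal A.$$

For a suitable $c>0$ and $0<\gamma\le c\min\{R_{\mathrm{Fb},1},1\}$, we have $\theta\le1$, and the last entry is below $R_{\mathrm{Fb},1}$. Step 1 completes the proof. ∎

### B. Scheme I: Signaling through correlation (Theorem 1)

For $R_{c,1},R_{c,2}\ge0$ with sum $R_c$, define $\mathbf K=\mathbf K(R_{c,1},R_{c,2})$ by

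$$\begin{aligned}
K_1&=R_{c,1}-\big(R_c-I(U_0;Y_1)\big)^++I(U_1;Y_1|U_0),\\
K_2&=R_{c,2}-\big(R_c-I(U_0;Y_2)\big)^++I(U_2;Y_2|U_0)-I(U_1;U_2|U_0).
\end{aligned}$$

**Proposition 1.** *For all auxiliaries, $(\mathbf K,0,0)\in\mathcal A$. If $U_1$ is overheard, there is a $\delta>0$, independent of $R_{c,1}$ and $R_{c,2}$, such that $(\mathbf K,\delta,\frac12\ln|\mathcal Y_1|)\in\mathcal A$.*

*Proof of Theorem 1:* Put $\mathbf K^{(1)}=(I_1,J-I_1)$ and $\mathbf K^{(2)}=(J-I_2,I_2)$. By (1) and (2), there is a $\theta\in[0,1]$ with

$$\mathbf R\le\theta\mathbf K^{(1)}+(1-\theta)\mathbf K^{(2)}$$

in both coordinates. If $R_2<I_2$, we can take $\theta>0$.

Now $\mathbf K^{(1)}=\mathbf K(I(U_0;Y_1),0)$, so this pair admits a side message of rate $\delta$. The first part of the proposition, with exchanged indices, gives $(\mathbf K^{(2)},0,0)\in\mathcal A$. If $I(U_1;U_2|U_0)=0$, then $\mathbf K^{(2)}=\mathbf K(0,I(U_0;Y_2))$ also admits a side message of rate $\delta$.

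Under either hypothesis, convexity gives $\mathbf R$ a side message of positive rate. Lemma 3 applies. ∎

We now describe the code behind Proposition 1.

*1) The joint law.* Let $P$ be the pmf of $Z=(U_0,U_1,U_2,X,Y_1,Y_2)$. Write $A=(U_0,U_1,Y_1)$ and $B=(U_0,U_2,Y_2)$. By (5), there are $\{0,1\}$-valued functions $g,\tilde g$ of $B$ such that neither of

$$a=\mathbb E[g|A]-\mathbb E[g|U_0,Y_1],\qquad b=\mathbb E[\tilde g|U_0,U_1]-\mathbb E[\tilde g|U_0]$$

vanishes almost surely. These functions satisfy

$$|a|,|b|\le1,\qquad \mathbb E[a|U_0,Y_1]=0,\qquad \mathbb E[b|U_0]=0. \tag{9}$$

Moreover, $\mathbb E[ag]=\mathbb E[a^2]>0$ and $\mathbb E[b\tilde g]=\mathbb E[b^2]>0$. Hence neither $\bar a=\mathbb E[a|B]$ nor $\bar b=\mathbb E[b|B]$ vanishes almost surely.

For a sign $S\in\{\pm1\}$ and a second tuple $Z'$, define

$$Q(z,s,z')=\tfrac12P(z)P(z')\big(1+s\,a(z)b(z')\big). \tag{10}$$

Summing (10) over the appropriate variables and using (9) gives four properties.

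- **(Q1)** $Z$, $S$ and $U_0'$ are independent, and $S$ is uniform. Given them, $U_1'$ has pmf $P(u_1'|u_0')(1+sab)$, which depends on $Z$ only through $A$. The rest of $Z'$ then has law $P(\cdot|u_0',u_1')$.
- **(Q2)** $Z$ and $Z'$ are independent, each with pmf $P$.
- **(Q3)** $(U_0,Y_1,S)$ is independent of $Z'$.
- **(Q4)** $\Pr[S=s|B,B']=\frac12\big(1+s\,\bar a(B)\bar b(B')\big)$.

By (Q2) and (Q4),

$$\delta:=\tfrac12I(S;B,B')>0.$$

Put $H_*=H(U_1'|A,S,U_0')$ and $T=(U_0,Y_1,S,U_0')$.

*2) Codebook generation.* There are two blocks of length $n$, and primes refer to the second. Fix a small $\eta>0$. For each block, draw $e^{nR_c}$ cloud centers i.i.d. according to $P_{U_0}$. They are indexed by two submessages of rates $R_{c,1}$ and $R_{c,2}$. Also draw $e^{n(2\delta-\eta)}$ uniform sign sequences, indexed by $L$.

Each satellite carries its submessage as a *color*, assigned by a fixed coloring of all sequences over its alphabet. There are $e^{n(H-\eta)^+}$ colors, with $H$ as follows. The colorings are chosen in Appendix A.

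| Sequence | $H$ | Intended receiver |
|---|---|---|
| $U_1^n$ | $H(U_1\mid U_0)$ | 1 |
| $U_1'^n$ | $H_*$ | 1 |
| $U_2^n$ and $U_2'^n$ | $H(U_2\mid U_0,U_1)$ each | 2 |

*3) Encoding and feedback.* The sequences are obtained in the order

$$U_0,\ U_1,\ U_2,\ X,\ Y_1,\ S,\ U_0',\ U_1',\ U_2',\ X'. \tag{11}$$

The messages select the cloud centers and the sign sequence. For each satellite, the transmitter picks a sequence of the required color that is jointly $Q$-typical with all earlier sequences in (11). If there is none, it picks arbitrarily.

The inputs are formed by applying $f$ symbol by symbol. Receiver 1 feeds back $Y_1^n$ after the first block.

*4) Hints and decoding.* For each block, a hint tells Receiver $i$ which cell of a fixed partition contains the cloud index. Each cell has $e^{n(I(U_0;Y_i)-\eta)^+}$ elements or fewer. The receiver finds the cloud center in that cell by joint typicality.

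Receiver 1 then knows $T^n$. It receives a random bin index of $(U_1^n,U_1'^n)$, of rate $H(U_1,U_1'|T,Y_1')+\eta$. For each block, Receiver 2 receives a random bin index of its satellite, of rate $H(U_2|U_0,Y_2)+\eta$.

Each receiver finds the unique jointly typical element of each bin and reads the colors. Finally, Receiver 2 finds the unique sign sequence that is jointly typical with $(B^n,B'^n)$.

*5) Analysis.* See Appendix A.

### C. Scheme II: Signaling through permutations (Theorem 3)

*1) Encoding.* Fix a code of length $N$ from the given sequence. Form a *frame* from $m$ codewords with independent uniform messages. Transmit its $mN$ symbols in the order given by a permutation $\Pi$, and let $\mathbf Y$ be Receiver 2's output.

Over successive frames, $\Pi\to\mathbf Y$ is a memoryless channel. Encode the side message with a channel code for it.

*2) Decoding.* Receiver 1 knows the permutations, and Receiver 2 decodes them. Both restore the original order. Slepian–Wolf hints of any rate above $H(M_i|Y_i^N)/N$ per channel use then let them recover all their messages.

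*3) Analysis.* For uniform $\Pi$, we have $H(\mathbf Y|\Pi)=mH(Y_2^N)$. Given its type, $\mathbf Y$ is uniform on the type class. As $m\to\infty$, this type converges in probability to $P_{\bar Y_2}$. Hence $H(\mathbf Y)/(mN)\to H(\bar Y_2)$, and

$$\frac{I(\Pi;\mathbf Y)}{mN}\to D_2.$$

Thus $\mathcal A$ contains the net rates $I(M_i;Y_i^N)/N$, with side-message rate $D_2$ and no feedback. By Fano's inequality and closedness, $(\mathbf R,\limsup D_2,0)\in\mathcal A$. Lemma 3 proves Theorem 3. ∎

### D. Scheme III: Coarse feedback (lower bound in Theorem 4)

By symmetry, assume that $R_{\mathrm{Fb},1}\ge r/2$. Let $X$ have the input pmf in the theorem. The next lemma is proved in Appendix C.

**Lemma 4.** *Under the hypotheses of Theorem 4, there are a binary $V$ with $V-X-(Y_1,Y_2)$ and a function $\varphi:\mathcal Y\to[-1,1]$ with $\mathbb E\varphi(Y_1)=0$ such that*

$$\kappa:=\mathbb E\left[\varphi(Y_1)\ln\frac{\pi(V|Y_2)}{\pi(V|Y_1)}\right]>0,$$

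*where $\pi=P_{V|Y_1}=P_{V|Y_2}$.*

*1) The joint law.* Put $\varepsilon=\sqrt r/2$. Generate a sign $S$ from $Y_1$ according to $P(s|y_1)=\frac12(1+\varepsilon s\varphi(y_1))$. Then $S$ is uniform and $I(S;Y_1)\le\varepsilon^2$.

Conditioning on $S=s$ multiplies the pmf of $(V,X,Y_1,Y_2)$ by $1+\varepsilon s\varphi(y_1)$. Differentiation at $\varepsilon=0$ therefore gives

$$H(V|Y_1,S=s)-H(V|Y_2,S=s)=s\kappa\varepsilon+O(\varepsilon^2).$$

Let $V_1=V$ when $S=1$, and let $V_2=V$ when $S=-1$. Each is an erasure symbol otherwise. Then

$$\Delta:=\min_{j\in\{1,2\}}\big[H(V_j|S,Y_j)-H(V_j|S,Y_{3-j})\big]=\tfrac12\kappa\varepsilon+O(\varepsilon^2). \tag{12}$$

*2) Encoding and feedback.* Write $H_0=H(V,X)$, and fix a small $\eta>0$. In block $j\in\{1,2\}$, message $M_j$ selects one of $e^{n(H_0-\eta)}$ i.i.d. codewords $(V^n,X^n)$, and $X^n$ is sent.

Receiver 1 covers its output by a sequence $S^n$ from a random codebook of rate $2\varepsilon^2$, and feeds back the index. The feedback rate is at most $2\varepsilon^2=r/2$.

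In a third block, the transmitter uses a single-user code of rate near $C$, which both receivers can decode. It sends the following, with rates normalized by $n$:

- the two feedback indices, of total rate $4\varepsilon^2$;
- one random bin index of the pair formed by $V_1^n$ of block 1 and $V_2^n$ of block 2, of rate $\sum_jH(V_j|S,Y_j)-\Delta+\eta$;
- for each $j$, a random bin index of the codeword of block $j$, of rate $H(V,X|V_j,S,Y_j)+\eta$.

*3) Decoding and analysis.* By the covering and conditional typicality lemmas, the sequences in each of the first two blocks are jointly typical with high probability.

By (12), the rate of the joint bin index exceeds $\sum_jH(V_j|S,Y_i)$ for both $i$. Both receivers therefore recover the pair $(V_1^n,V_2^n)$. Receiver $j$ then recovers its codeword. With high probability this codeword occurs only once in the codebook, so it identifies $M_j$.

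As $\eta\to0$, the total rate of the data in the third block tends to

$$h=4\varepsilon^2-\Delta+\sum_jH(V,X|S,Y_j)\le4\varepsilon^2-\Delta+2(H_0-C).$$

For small $r$, the resulting sum rate is

$$\frac{2H_0}{2+h/C}\ge\frac{2H_0\,C}{2H_0-\Delta+4\varepsilon^2}=C+\frac{\kappa C}{8H_0}\sqrt r+O(r).$$

This proves the lower bound. ∎

## IX. Related Work and the Remaining Case

### A. Origins of the techniques

Step 2 of Lemma 3 is the argument of Wu and Wigger [1]. What is new is how the side message is obtained.

Sending above the decodable rate and resolving the ambiguity later is standard in feedback coding. Venkataramanan and Pradhan [7] use couplings of successive Marton blocks that preserve each block's law, as (10) does. The condition on $a$ in (9) is the independence principle behind posterior matching [18]. Scheme I adds a sign, known to one receiver and decoded by the other, and shows that it costs no rate. The output redundancy of good single-user codes was studied by Shamai and Verdú [19].

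Scheme III serves both receivers with one common update, as in [6], [20]. For Gaussian BCs with equal noise variances, arbitrarily noisy feedback is known to help [7], [9]. Gains of infinite slope are also known for cooperation on multiple-access channels [21]. Appendix D combines the edge-removal viewpoint of Kosut and Kliewer [22] with the method of Liu, van Handel and Verdú [23].

### B. Limits of the results

For larger input alphabets, "pairwise nondegraded" cannot be replaced by "not physically degraded". Feedback is useless on a product of two BCs that are physically degraded in opposite directions [17].

The gain in Theorem 2 is not shown to be uniform in $k$. We have therefore **not** proved that every positive boundary point of $\mathcal C_{\mathrm{NoFB}}$ is improved on every pairwise nondegraded DMBC. Corollary 3 lists the properties that an exception would need to have.

## Appendix A: Analysis of Scheme I (Proposition 1)

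*Colorings.* Let $F$ and $G$ be finite random variables, and let $0<\epsilon'<\epsilon$ be small relative to $\eta$. For large $n$, every $\epsilon'$-typical $g^n$ has at least $e^{n(H(F|G)-\eta/2)}$ jointly $\epsilon$-typical extensions $f^n$. In particular, it has at least one.

Color all sequences $f^n$ independently and uniformly with $e^{n(H(F|G)-\eta)^+}$ colors. If there is more than one color, a given color is absent from the extensions of a given $g^n$ with probability at most $\exp(-e^{n\eta/2})$. There are only exponentially many colors and sequences $g^n$. Hence some coloring offers every color for every typical $g^n$.

Apply this to each satellite, with $G$ the tuple of its predecessors in (11). By (Q1), the conditional entropies are those in the table of Section VIII-B. Use small typicality parameters that increase along (11).

*Joint typicality.* Append $(Y_1',Y_2')$ and then $Y_2$ to the list (11). We may place $Y_2^n$ last because the transmitter never observes it. Given $(X^n,Y_1^n)$, it is drawn memorylessly from $W(y_2|x,y_1)$, independently of the other listed sequences. The same conditional independence holds under $Q$, since $a$ does not depend on $Y_2$.

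Each sequence in the extended list is either a typical extension chosen by the transmitter, or is drawn memorylessly from its $Q$-conditional law given its predecessors. Repeated use of the conditional typicality lemma shows that $(Z^n,S^n,Z'^n)$ is typical with probability tending to one.

*Decoding errors.* The unselected cloud centers and sign sequences are independent of $(Z^n,Z'^n)$. The packing lemma therefore excludes false cloud centers. It also excludes false sign sequences, since their rate is below $I(S;B,B')$.

Each binning rate exceeds the relevant conditional entropy. So the probability that a second jointly typical candidate lies in the correct bin tends to zero.

*Net rates.* Let $\eta\to0$. In each block, the cloud center contributes

$$R_{c,i}-\big(R_c-I(U_0;Y_i)\big)^+$$

to Receiver $i$. In each block, Receiver 2's satellite contributes

$$H(U_2|U_0,U_1)-H(U_2|U_0,Y_2)=I(U_2;Y_2|U_0)-I(U_1;U_2|U_0).$$

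By the chain rule, the hint for Receiver 1's satellites has rate

$$\begin{aligned}
H(U_1,U_1'|T,Y_1')&=H(U_1|T)+H(U_1'|T,U_1)+H(Y_1'|T,U_1,U_1')-H(Y_1'|T)\\
&=H(U_1|U_0,Y_1)+H_*+H(Y_1|U_0,U_1)-H(Y_1|U_0).
\end{aligned}$$

Here (Q1) gives the first three terms and (Q3) gives the last. Subtracting this from the total color rate $H(U_1|U_0)+H_*$ leaves exactly $2I(U_1;Y_1|U_0)$.

Per channel use, the net rates are thus $\mathbf K$, the side-message rate is $\delta$, and the feedback rate is $\frac12\ln|\mathcal Y_1|$.

For the first statement of the proposition, use the first block alone, with no feedback or signs, and bin $U_1^n$ at rate $H(U_1|U_0,Y_1)+\eta$. The same analysis gives $(\mathbf K,0,0)\in\mathcal A$, without using (5). ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* One of the two quantities in (5) vanishes. Condition on a value of $U_0$ and omit it from the notation. We show that $U_1$ and $U_2$ are independent, and that $X$ is a function of $U_2$.

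Suppose first that $I(U_1;U_2,Y_2)=0$. Then $U_1$ and $U_2$ are independent, and $W_2(\cdot|f(u_1,u_2))$ does not depend on $u_1$. The rows of $W_2$ are distinct, so $f$ does not depend on $u_1$.

Suppose instead that $I(U_1;U_2,Y_2|Y_1)=0$. By (8), any two inputs have a common possible output $y_1$. We proceed in three steps.

1. Let $(u_1,u_2)$ and $(\tilde u_1,\tilde u_2)$ have positive probability, and let $y_1$ be possible under both. Conditional independence gives $P(\tilde u_1,u_2|y_1)=P(\tilde u_1|y_1)P(u_2|y_1)>0$. So the support of $(U_1,U_2)$ is a product set.
2. If $f(u_1,u_2)\ne f(\tilde u_1,u_2)$, choose $y_1$ as in (8) for these two inputs. The laws of $Y_2$ given $(u_1,u_2,y_1)$ and given $(\tilde u_1,u_2,y_1)$ then differ. This contradicts $I(U_1;Y_2|U_2,Y_1)=0$. Hence $X$ is a function of $U_2$.
3. Both $U_1-U_2-Y_1$ and $U_1-Y_1-U_2$ are now Markov chains. Thus $P(u_1|u_2)=P(u_1|y_1)$ whenever $P(u_2,y_1)>0$. Any two values of $U_2$ share a possible $y_1$, so $P(u_1|u_2)$ does not depend on $u_2$. ∎

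*Proof of Lemma 2.* Suppose that the claim fails. Separating the convex set $\mathcal C^{(1)}_{\mathrm{Enh}}$ from the open quadrant above $\mathbf R$ gives a nonzero $\boldsymbol\lambda\ge0$ with

$$\boldsymbol\lambda\cdot\mathbf E\le\boldsymbol\lambda\cdot\mathbf R\quad\text{for all }\mathbf E\in\mathcal C^{(1)}_{\mathrm{Enh}}. \tag{13}$$

Take $P_{UX}$ as in (3). The enhanced region contains

$$\mathbf E_1=\big(I(X;Y_1),0\big),\quad \mathbf E_2=\big(I(U;Y_1),I(X;Y_1,Y_2|U)\big),\quad \mathbf E_3=\big(0,I(X;Y_1,Y_2)\big).$$

If $\lambda_2>\lambda_1$, then $\boldsymbol\lambda\cdot\mathbf R<\lambda_2(R_1+R_2)\le\boldsymbol\lambda\cdot\mathbf E_3$.

Next let $\lambda_1\ge\lambda_2$ and $H(X|U)>0$. By (3),

$$\boldsymbol\lambda\cdot\mathbf R\le\lambda_1I(U;Y_1)+\lambda_2I(X;Y_2|U).$$

Since the channel is pairwise nondegraded, $I(X;Y_1|Y_2,U)>0$ and $I(X;Y_1|U)>0$. The right side is therefore below $\boldsymbol\lambda\cdot\mathbf E_2$ if $\lambda_2>0$, and below $\boldsymbol\lambda\cdot\mathbf E_1$ if $\lambda_2=0$.

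Finally let $\lambda_1\ge\lambda_2$ and $H(X|U)=0$. Then $0<R_1+R_2\le I(X;Y_1)$, so $X$ is nonconstant and $I(X;Y_1)<I(X;Y_1,Y_2)$. Thus $\boldsymbol\lambda\cdot\mathbf R$ is below $\boldsymbol\lambda\cdot\mathbf E_1$ if $\lambda_1>\lambda_2$, and below $\boldsymbol\lambda\cdot\mathbf E_3$ if $\lambda_1=\lambda_2$.

Every case contradicts (13). ∎

## Appendix C: Proof of Lemma 4

Let $\mu_y$ be the posterior of $X$ given output $y$. This map is the same for both receivers. List its distinct values as $\nu_1,\dots,\nu_m$, in an order such that $\Pr[\mu_{Y_1}=\nu_1\ne\mu_{Y_2}]>0$.

Put $\varphi_0(y)=\mathbb 1\{\mu_y=\nu_1\}$. For a positive function $\ell$ on $\mathcal X$, define

$$G(\ell)=\mathbb E\left[\varphi_0(Y_1)\,\ell(X)\ln\frac{\langle\ell,\mu_{Y_2}\rangle}{\langle\ell,\mu_{Y_1}\rangle}\right].$$

If $\Pr[V=1|X=x]=\ell(x)\in(0,1)$, the expression for $\kappa$, with $\varphi_0$ in place of $\varphi$, equals $G(\ell)+G(1-\ell)$.

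Suppose that this sum vanishes for all such $\ell$. The function $G$ is smooth and positively homogeneous of degree one, and $G(1)=0$. Dividing $tG(\ell)=-G(1-t\ell)$ by $t$ and letting $t\downarrow0$ gives $G(\ell)=\langle\nabla G(1),\ell\rangle$. So $G$ is linear.

Choose a function $\psi$ for which the numbers $z_k=\langle\psi,\nu_k\rangle$ are distinct. For large real $z$,

$$G(\psi+z)=\sum_k(\alpha_k+\beta_kz)\ln(z+z_k)$$

for constants $\alpha_k,\beta_k$, where

$$\beta_1=-\Pr[\mu_{Y_1}=\nu_1\ne\mu_{Y_2}]\ne0.$$

The second derivative in $z$ is a rational function with residue $\beta_1$ at $-z_1$. It cannot vanish on an interval, which contradicts linearity.

Hence some $\ell$ gives a nonzero sum. Centering $\varphi_0$ does not change that sum, because $(V,Y_1)$ and $(V,Y_2)$ have the same law. One of the two functions $\pm(\varphi_0-\mathbb E\varphi_0(Y_1))$ proves the lemma. ∎

## Appendix D: Upper Bound in Theorem 4

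We use the following case of reverse hypercontractivity [24, Corollary 1.11]. Let $\mathbf Y$ have a product pmf $P$. Obtain $\mathbf Y'$ by redrawing each coordinate independently with probability $\theta\in(0,1)$. Then, for every set $\mathcal D$,

$$\mathbb E\ln\Pr[\mathbf Y'\in\mathcal D\,|\,\mathbf Y]\ge\theta^{-1}\ln P(\mathcal D). \tag{14}$$

Take a feedback code of length $N$ with error probability at most $1/2$ and decoding sets $\mathcal D_i(m_i)$. Let $x(m,\tau)$ be the input sequence for messages $m=(m_1,m_2)$ and complete feedback transcript $\tau$. Given $m$, an output pair has probability $W^N(\cdot|x(m,\tau))$, where $\tau$ is the transcript that this pair generates.

Put $d=Nr+\ln4$. There are at most $e^{Nr}$ transcripts. So for some fixed $\tau$, the average over $m$ of

$$W^N\big(\mathcal D_1(m_1)\times\mathcal D_2(m_2)\,\big|\,x(m,\tau)\big)$$

is at least $2e^{-d}$. This probability is then at least $e^{-d}$ on a set $\mathcal G$ that contains at least a fraction $e^{-d}$ of all message pairs.

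Now let $(M_1,M_2)$ be uniform on $\mathcal G$, and send $x((M_1,M_2),\tau)$ without feedback. Define

$$q_i(m_i|y^N)=e^{-N\theta|\mathcal Y|}\sum_{\tilde y^N\in\mathcal D_i(m_i)}\ \prod_{t=1}^N\big((1-\theta)\mathbb 1\{\tilde y_t=y_t\}+\theta\big).$$

The decoding sets are disjoint, so $\sum_{m_i}q_i(m_i|y^N)\le1$. For every input sequence, the product in this formula dominates the redrawing kernel in (14). Applying (14) for each $m\in\mathcal G$ gives

$$H(M_i|Y_i^N)\le-\mathbb E\ln q_i(M_i|Y_i^N)\le N\theta|\mathcal Y|+d/\theta.$$

Since $W_1=W_2$ and there is now no feedback, $H(M_2|Y_1^N)=H(M_2|Y_2^N)$. Therefore

$$N(R_1+R_2)-d\le H(M_1,M_2)\le NC+2\big(N\theta|\mathcal Y|+d/\theta\big).$$

For $0<r<1$, set $\theta=\sqrt r$ and let $N\to\infty$. This gives

$$R_1+R_2\le C+r+2(|\mathcal Y|+1)\sqrt r\le C+(2|\mathcal Y|+3)\sqrt r.\qquad∎$$
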